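# Individual Compliers in Time Series without a Law of Large Numbers: A Necessary and Sufficient Condition on the Announcement Calendar

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casini, McCloskey, Rolla and Pala (2025) identify whether a given date is a complier by comparing two rolling means of the treatment. They assume a law of large numbers for each mean. Stationarity does not deliver these laws, and we determine exactly when they can be dropped. We take a nonrandom binary instrument and assume monotonicity, locally persistent and nondegenerate compliance, and a moment bound satisfied by locally stationary processes with finite variance, ergodic or not. The status of a date is then identified if and only if the number of arithmetic progressions needed to describe the nearby announcement calendar diverges. When it does, a linear contrast whose weights depend only on the calendar recovers the status, which may be random. When it does not, every procedure fails on some stationary Gaussian baseline. For a constant first stage and a stationary baseline we also obtain the exact finite-sample minimax risk.

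**JEL Classification:** C12, C26, C32.

**Keywords:** Compliers, idempotent theorem, LATE, local stationarity, minimax estimation.

## 1 Introduction

An instrumental variables estimand describes the compliers, the units whose treatment responds to the instrument [Imbens and Angrist (1994)]. In a cross section one can learn their share and their average characteristics [Abadie (2003)], but not who they are. Casini, McCloskey, Rolla and Pala (2025), henceforth CMRP, show that time series offer more.

Their Theorem 2.1, which we call the CMRP theorem, concerns a binary instrument such as the indicator of an FOMC announcement. Take the rolling mean of the treatment over nearby announcement dates and subtract the rolling mean over other nearby dates. A date is a complier exactly when this difference has a positive probability limit. The hypotheses are a nonrandom complier status, locally constant means, and a law of large numbers (LLN) for each rolling mean (their Assumptions 2.6–2.8).

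The two LLNs hold under weak dependence. They do not follow from stationarity, even with ergodicity, because prescheduled dates can line up with a persistent cycle in the treatment. In Example 2.1 below the treatment is bounded, stationary and ergodic, and no date complies. Yet with positive probability the difference of rolling means has a positive limit. This raises the question of whether compliers can be identified with no restriction on serial dependence.

We make three contributions. First, we remove both LLNs for every calendar that is *irregular*, meaning that it cannot be written locally as a signed sum of boundedly many arithmetic progressions (Theorem 2.1). We need monotonicity, local persistence and nondegeneracy of compliance, and a moment bound implied by local stationarity or by short memory. The means may be seasonal and the complier status may be random. Most calendars, dense or sparse, are irregular.

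Second, we show that irregularity is necessary (Theorem 2.2). For any other calendar, no procedure, linear or not, can determine the status under these assumptions. The calendar is observed, so the resulting criterion involves nothing unknown.

Third, we give finite-sample results (Section 4). They include a test that is valid under strict stationarity alone, and the exact minimax risk for a constant first stage with a stationary baseline.

The CMRP theorem remains the relevant result for calendars that are not irregular. Theorem 2.2 shows that some further restriction, such as their LLNs, is then unavoidable. Our moment bound is not a logical consequence of their high-level LLNs, but it follows from the usual sufficient condition for them, namely continuous means and uniformly summable covariances.

Carlson and Shephard (2026) also define compliance for a single time series, but they identify average effects and not the complier dates. Methods that locate where a mean departs from a baseline or from another mean assume independent or weakly dependent errors [e.g., Mallik, Sen, Banerjee and Michailidis (2011) and Khismatullina and Vogt (2022)]. That ergodic theorems can fail along subsequences is classical [cf. Blum and Hanson (1960)]. Tests whose size is controlled over large classes of stationary processes are studied by Pötscher and Preinerstorfer (2018) and, through time shifts, by Harris (2020) and Yuan and Shou (2024). Our question is which calendars allow both error probabilities to vanish. Choosing weights by convex duality follows Donoho (1994), and our lower bounds use the theory of Gaussian mean shifts [cf. Parzen (1961)].

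Arithmetic progressions enter through the idempotent theorem of Helson (1953) and Cohen (1960), made quantitative by Green and Sanders (2008). It says that a Fourier–Stieltjes transform with values in $\{0,1\}$ is a finite signed sum of indicators of cosets. That theorem is not enough here. Heterogeneous effects force sign constraints on the weights, drifting means force a bound on their absolute sum, and the data occupy a finite window. Theorem 3.1 handles all three requirements.

The proof of Theorem 3.1 borrows the Hilbert space approach of Host (1986) and the stabilizer argument of Hrushovski and Pillay (1987). Transforms with a gap in their range are studied by Ramsey and Wells (1977) and Host and Parreau (1978). We prove the group-theoretic Lemma A.3 in full, but claim no priority for it over that literature.

Section 2 states the assumptions and the identification results. Section 3 presents the result on calendars that underlies them. Section 4 treats finite samples and Section 5 concludes. The Appendix contains the proofs.

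## 2 Identification of Compliers

We observe $D_t=D_t(z_t)$ for $t=1,\dots,T$, where $D_t(0)$ and $D_t(1)$ are real potential treatments. The *calendar* $z_t\in\{0,1\}$ is nonrandom. An instrument independent of the whole potential treatment process is covered by conditioning on it. The policy sample is $\mathbf P=\{t:z_t=1\}$ and the control sample is $\mathbf C=\{t:z_t=0\}$. The calendar and the law of the potential treatments may both change with $T$.

Write $\Delta_t=D_t(1)-D_t(0)$. Fix $u\in(0,1)$ and let $t_T=\lfloor uT\rfloor$ be the date of interest. It is a complier on the event $A_T=\{\Delta_{t_T}>0\}$. Let $W_T(n)$ be the set of sample dates within distance $n$ of $t_T$. For finitely supported real weights $w$, define

$$
\|w\|_*=\max_{\lambda\in\mathbb R}\Big|\sum_t w_te^{i\lambda t}\Big|.
$$

By Parseval's identity, $\|w\|_2\le\|w\|_*$. If $X_t$ is covariance stationary, its spectral representation gives

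$$
\mathbb E\Big(\sum_t w_tX_t\Big)^2\le\|w\|_*^2\,\mathbb EX_0^2. \tag{2.1}
$$

Here a nonzero mean counts as a spectral atom at frequency zero.

**Example 2.1.** Let $K\ge3$ and let the $k$th announcement fall on date $Kk+\eta_k$, where $\eta_k\in\{0,1\}$. Thus each meeting is held on one of two adjacent candidate days. Let $V$ be uniform on $\{0,\dots,K-1\}$ and set

$$
D_t(0)=D_t(1)=\mathbf 1\{t+V\equiv0\text{ or }1 \pmod K\}.
$$

This process is strictly stationary and ergodic, and there are no compliers. When $V=0$, the policy mean equals one and the control mean converges to $1/(K-1)$. With probability $1/K$, the difference of rolling means therefore converges to $(K-2)/(K-1)>0$.

### 2.1 Identification Conditions

**Assumption 2.1.** *(Monotonicity) $\Delta_t\ge0$ almost surely for every $t$.*

CMRP maintain this assumption as well. The next one replaces their LLNs.

**Assumption 2.2.** *(Moment bound) There is $\sigma<\infty$ such that for every $n_T=o(T)$ there is $b_T\to0$ for which*

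$$
\mathbb E\Big|\sum_t w_tD_t(j)\Big|\le\sigma\|w\|_*+b_T\|w\|_1,\qquad j=0,1, \tag{2.2}
$$

*for all real $w$ supported on $W_T(n_T)$.*

This is a local, approximate form of Bochner's (1956) $V$-boundedness. It holds whenever each $D_t(j)$ is a sum of terms of the following three kinds.

1. A term $\mu(t/T)+s(t/T)X_t$, where $\mu$ and $s$ are continuous at $u$ and $X_t$ is any covariance stationary process with $\mathbb EX_t^2\le1$. To see this, freeze $\mu$ and $s$ at $u$ and apply (2.1). The same argument covers any array approximated uniformly in $L^1$, on windows of length $o(T)$, by stationary processes with bounded second moments.
2. A centered, possibly nonstationary array whose covariance matrix has bounded operator norm. This follows from $\|w\|_2\le\|w\|_*$.
3. A fixed periodic sequence, such as a day-of-the-week effect.

The first kind allows long memory, undamped cycles of unknown frequency and failure of ergodicity.

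**Assumption 2.3.** *(Local persistence) For every $n_T=o(T)$, with maxima taken over $t\in W_T(n_T)$:*

*(i) $d_T:=\max_t\mathbb E(\Delta_t\mathbf 1_{A_T^c})\to0$;*

*(ii) $\lim_{a\downarrow0}\limsup_T\max_t\mathbb P(\Delta_t\le a,\ A_T)=0$.*

Part (i) says that the instrument has little effect near a non-complier. It follows from CMRP's nonrandom status together with continuity of the mean first stage in $t/T$. Part (ii) is a nondegeneracy condition: the effect does not vanish near a complier. It holds, for example, if $\Delta_t=\tau(t/T)V_t$, where $\tau$ is continuous, $\tau(u)>0$, and the $V_t$ are positive and identically distributed. Unlike CMRP, we allow $0<\mathbb P(A_T)<1$, so that compliance can depend on a long-lived latent regime.

The last condition concerns only the calendar.

**Definition 2.1.** The *complexity* $\kappa(W)$ of the calendar on a finite interval $W$ is the least $L$ for which there are integers $a_k$, integers $q_k\ge1$ and signs such that

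$$
z_t=\sum_{k=1}^L\pm\mathbf 1\{t\equiv a_k \pmod{q_k}\}\qquad\text{for all }t\in W.
$$

The calendar is *irregular at $u$* if $\kappa(W_T(\varepsilon T))\to\infty$ for every $\varepsilon>0$.

Announcing on every $q$th day has complexity at most one, whatever $q$ is. A single date is a residue class with a large modulus, so adding or cancelling one announcement changes the complexity by at most one.

Irregularity is typical. On $n$ dates, at most $(2n^2+1)^L$ calendars have complexity at most $L$. If $N\to\infty$ and $n-N\to\infty$, then $\binom nN$ exceeds every power of $n$. Hence only a vanishing share of the calendars with $N$ announcements have complexity at most $L$.

Some highly structured calendars are irregular too. Suppose that the complexity is bounded along a subsequence. Along a further subsequence, each term is either fixed or has a diverging modulus. The calendar then agrees with one periodic pattern on all but $o(T)$ dates of the window. In particular, the two halves of the window have the same limiting share of policy dates, and this share is rational. So an instrument that switches once at $t_T$ is irregular at $u$. So is the calendar with announcements at $\lfloor k\gamma\rfloor$, $k\ge1$, for irrational $\gamma>1$.

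### 2.2 Identification Results

Call $w$ *admissible* if either

$$
\text{(P)}\quad w_t\ge0\text{ on }\mathbf P\text{ and }\sum_{t\in\mathbf P}w_t=1,
\qquad\text{or}\qquad
\text{(C)}\quad w_t\le0\text{ on }\mathbf C\text{ and }\sum_{t\in\mathbf C}w_t=-1.
$$

The weights on the other sample are unrestricted. CMRP's difference of rolling means is one admissible contrast. In the two cases, respectively,

$$
\sum_tw_tD_t=\sum_tw_tD_t(0)+\sum_{t\in\mathbf P}w_t\Delta_t,
\qquad
\sum_tw_tD_t=\sum_tw_tD_t(1)+\sum_{t\in\mathbf C}(-w_t)\Delta_t. \tag{2.3}
$$

In either case the last term is a convex combination of individual effects. We denote it by $\overline\Delta(w)$, using (P) if both apply.

If the calendar is irregular at $u$, a diagonal argument gives integers $m_T$ and $n_T$ with

$$
\kappa(W_T(m_T))\to\infty,\qquad n_T/m_T\to\infty,\qquad n_T/T\to0. \tag{2.4}
$$

Given $R_T\ge1$, let $w_T$ attain

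$$
\rho_T=\min\big\{\|w\|_*:\ w\text{ admissible, supported on }W_T(n_T),\ \|w\|_1\le R_T\big\}. \tag{2.5}
$$

This amounts to two convex programs, neither of which involves the treatment data. Our statistic is $S_T=\sum_tw_{T,t}D_t$.

**Theorem 2.1.** *Let Assumptions 2.1–2.2 hold and let the calendar be irregular at $u$. Take $n_T$ as in (2.4) and $R_T\to\infty$ with $R_Tb_T\to0$. Then:*

*(i) $\rho_T\to0$ and $\mathbb E|S_T-\overline\Delta(w_T)|\to0$.*

*(ii) If Assumption 2.3 holds and $c_T>0$ satisfies $c_T\to0$ and $(\rho_T+R_Tb_T+d_T)/c_T\to0$, then*

$$
\mathbb P\big(\mathbf 1\{S_T>c_T\}=\mathbf 1\{t_T\text{ is a complier}\}\big)\to1.
$$

*(iii) Suppose that $\max_{t\in W_T(n_T)}|\mathbb E\Delta_t-\tau|\to0$ and that $|\mathrm{Cov}(\Delta_s,\Delta_t)|\le\gamma_{|s-t|}$ for a fixed sequence $\gamma_h\to0$. Then $S_T\overset{\mathbb P}{\to}\tau$.*

Part (iii) is the conclusion of the CMRP theorem: the contrast has a positive probability limit exactly when the local first stage is positive. It restricts the dependence of the effects only, and holds for a constant effect whatever the dependence of the baseline. Part (ii) does not require even the effects to decorrelate. The statistic then need not converge to a constant, but it still reveals the realized status.

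The sequences $R_T$ and $c_T$ must move slowly relative to the drift terms $b_T$ and $d_T$. Suppose that $b_T+d_T=O((n_T/T)^\beta)$ for some unknown $\beta>0$, as under Hölder continuity. Then $R_T=1+\log(T/n_T)$ and $c_T=\rho_T^{1/2}+1/R_T$ will do. Neither $\sigma$ nor $\beta$ has to be known.

The next theorem shows that no calendar has been left out. Let $\Phi$ be the standard normal distribution function.

**Theorem 2.2.** *Suppose that the calendar is not irregular at $u$. Then there is $L<\infty$ with the following property. For every $c>0$ there are a Lipschitz function $\tau\ge0$ with $\tau(u)=c$ and, for each $T$, a centered stationary Gaussian process $X_t$ with unit variance, such that the two models*

$$
\mathcal M_0:\ D_t(0)=D_t(1)=X_t,\qquad\qquad
\mathcal M_1:\ D_t(0)=X_t,\quad D_t(1)=X_t+\tau(t/T)
$$

*satisfy Assumptions 2.1–2.3 and, for infinitely many $T$, the error probabilities of every test between them sum to at least $2\Phi(-cL/2)$.*

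For large $T$, date $t_T$ is surely a non-complier in $\mathcal M_0$ and surely a complier in $\mathcal M_1$. Both models have continuous means and nonrandom statuses. The bound is positive for every $c$ and approaches one, the value for a coin toss, as $c\downarrow0$. Outcome data cannot help in general, since the outcome may simply equal the treatment. The proof also shows that, up to an $o(1)$ change in the bound, $X_t$ can be replaced for each $T$ by a stationary Gaussian ARMA process with variance two.

Consider any two models satisfying Assumptions 2.1–2.3, one with $\mathbb P(A_T)\to1$ and the other with $\mathbb P(A_T)\to0$. Say that complier status is *identified at $u$* if every such pair can be told apart with vanishing error probabilities.

**Corollary 2.1.** *Complier status is identified at $u$ if and only if the calendar is irregular at $u$.*

## 3 Calendars and Balancing Weights

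Weights with a small $\|w\|_*$ balance the two samples against sinusoids of all frequencies at once. Complexity is an obstacle to such balance. A residue class is an average of sinusoids of unit amplitude, so weights of type (P) supported on $W$ satisfy

$$
1=\sum_tw_tz_t\le\kappa(W)\|w\|_*.
$$

Weights of type (C) satisfy the same bound with $\kappa(W)+1$. The main step in the proof of Theorem 2.1 is that complexity is the only obstacle.

**Theorem 3.1.** *For every $\delta>0$ there is an integer $L$ with the following property. Let $m\ge1$ be an integer, and let $z$ be any calendar on $\{-Lm,\dots,Lm\}$ whose complexity on $\{-m,\dots,m\}$ exceeds $L$. Then there are admissible weights supported on $\{-Lm,\dots,Lm\}$ with*

$$
\|w\|_*\le\delta\qquad\text{and}\qquad\|w\|_1\le L.
$$

The constant $L$ depends neither on the length of the window nor on the share of announcement dates. This is why Theorem 2.1 covers sparse calendars and calendars that change with $T$. The bound on $\|w\|_1$ is what accommodates means that are merely continuous.

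The proof is by compactness and gives no explicit value of $L$. None is needed in applications, because $\rho_T$ is computed from the calendar at hand and enters the bounds below directly.

## 4 Finite-Sample Estimation and Inference

Fix a finite interval $W$ of dates.

**Proposition 4.1.** *Let $w$ be admissible and supported on $W$, and put $S=\sum_tw_tD_t$.*

*(i) Let Assumption 2.1 hold, and let (2.2) hold for this $w$ with right-hand side $r$. Then $\mathbb E|S-\overline\Delta(w)|\le r$. For any event $A$ and $c>0$, with $d=\max_{t\in W}\mathbb E(\Delta_t\mathbf 1_{A^c})$,*

$$
\mathbb P\big(\mathbf 1\{S>c\}\ne\mathbf 1_A\big)\le\frac{2(r+d)}c+2\max_{t\in W}\mathbb P(\Delta_t\le3c,\ A).
$$

*(ii) Suppose that $\Delta_t=0$ on $W$ and that $D_t(0)$ agrees on $W$ with a strictly stationary process. Then for every measurable $h:\mathbb R\to[-1,1]$ and $\alpha\in(0,1)$,*

$$
\mathbb P\Big(\sum_tw_th(D_t)>\|w\|_*/\sqrt\alpha\Big)\le\alpha.
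$$

Part (ii) is a level-$\alpha$ test of non-compliance on $W$ that needs no moments and no long-run variance estimator. A strictly increasing $h$ preserves monotonicity and the set of compliers. Theorem 2.1 can therefore be applied to $h(D_t)$, with the assumptions placed on the transformed treatments.

We next determine how precisely a given calendar measures the first stage. Define the *amplitude* of $g\in\mathbb R^W$ by

$$
\|g\|_A=\min\Big\{\sum_ka_k:\ a_k\ge0,\ \ g_t=\sum_ka_k\cos(\lambda_kt+\phi_k)\text{ for all }t\in W\Big\},
$$

where the sums are finite. Lemma A.1 shows that the minimum exists.

**Theorem 4.1.** *Let $D_t=X_t+\tau z_t$ for $t\in W$, where $W$ contains a policy date. Let $\tau$ range over $[0,\infty)$, and let $X$ range over all covariance stationary processes with $\mathbb EX_t^2\le\sigma^2$. Then, with the infimum taken over all estimators,*

$$
\inf_{\widehat\tau}\ \sup_{\tau,X}\ \mathbb E(\widehat\tau-\tau)^2=\frac{\sigma^2}{\|z\|_A^2}.
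$$

*A linear estimator attains the infimum.*

Thus $\|z\|_A^2$ is the effective number of announcements under arbitrary stationary dependence. It never exceeds the actual number, because $\|w\|_2\le\|w\|_*$ implies $\|z\|_A\le\|z\|_2$ by duality.

**Example 4.1.** Take $N$ consecutive meetings from the calendar of Example 2.1. Put weight $1/N$ on each announcement and $-1/N$ on the unused candidate day of the same meeting. Then $\|w\|_1=2$ and

$$
\|w\|_*\le\frac2N\max_\lambda\Big|\sum_{k=1}^N(-1)^{\eta_k}e^{i\lambda k}\Big|.
$$

By Salem and Zygmund (1954), the maximum is at most a constant times $\sqrt{N\log N}$ for all but a vanishing share of the $2^N$ sign patterns. For these calendars, arbitrary stationary dependence costs at most a factor of order $\sqrt{\log N}$ relative to the rate $N^{-1/2}$. On the same calendars the difference of rolling means is inconsistent.

**Example 4.2.** Let $W=\{-n,\dots,n\}$ and $z_t=\mathbf 1\{t>0\}$. Take $w_0=0$ and $w_t=(t\sum_{k\le n}k^{-1})^{-1}$ for $t\ne0$. The partial sums of $\sum_{t\ge1}\sin(\lambda t)/t$ are uniformly bounded, so $\|w\|_*=O(1/\log n)$. The $L^1$ bound for the Dirichlet kernel gives $\|z\|_A=O(\log n)$. The minimax root mean squared error is therefore of exact order $\sigma/\log n$. Irregularity secures identification, but the precision can be low.

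## 5 Conclusions

Under monotonicity, local persistence and a moment bound implied by local stationarity, the status of an individual date is identified exactly when the announcement calendar is irregular near it. For such calendars the two LLNs of the CMRP theorem can be discarded, provided that the rolling means are replaced by weights balanced across frequencies. For all other calendars a further restriction is needed. An explicit bound on the constant in Theorem 3.1 remains open.

## Appendix: Mathematical Proofs

### A.1 Preliminary Lemmas

**Lemma A.1.** *On $\mathbb R^W$, the norm $\|\cdot\|_A$ is dual to $\|\cdot\|_*$. Its unit ball is the convex hull of the vectors $(\cos(\lambda t+\phi))_{t\in W}$, and is compact. Pointwise products satisfy $\|gg'\|_A\le\|g\|_A\|g'\|_A$. The indicator of a residue class has amplitude at most one.*

*Proof.* We have $\|w\|_*=\max_{\lambda,\phi}\sum_tw_t\cos(\lambda t+\phi)$. So $\|\cdot\|_*$ is the support function of the stated convex hull, which is compact and symmetric. The hull is therefore the dual unit ball, and $\|\cdot\|_A$ is its gauge. The product bound holds because a product of two cosines is the average of two cosines. Finally,

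$$
\mathbf 1\{t\equiv a \pmod q\}=q^{-1}\sum_{k=0}^{q-1}\cos\big(2\pi k(t-a)/q\big).\qquad\square
$$

**Lemma A.2.** *Let $a=\|g\|_A>0$. There are a centered stationary Gaussian process $X_t$ with unit variance, a matrix $M$ and a vector $v$ with $\|v\|_2=a$ such that, for every real $\theta$,*

$$
(X_t+\theta g_t)_{t\in W}=M(\zeta+\theta v),\qquad\zeta\sim\mathscr N(0,I).
$$

*Proof.* Write $g_t=\sum_ka_k\cos(\lambda_kt+\phi_k)$ with $a_k\ge0$ and $\sum_ka_k=a$. For independent standard normal variables $\zeta_k,\zeta_k'$, put

$$
X_t=\sum_k\sqrt{a_k/a}\,\big(\zeta_k\cos(\lambda_kt+\phi_k)+\zeta'_k\sin(\lambda_kt+\phi_k)\big).
$$

Then $\mathrm{Cov}(X_s,X_t)=\sum_k(a_k/a)\cos(\lambda_k(s-t))$. Adding $\theta g$ amounts to shifting each $\zeta_k$ by $\theta\sqrt{aa_k}$, and $\sum_kaa_k=a^2$. $\square$

**Lemma A.3.** *Let $G$ be an abelian group and $t\mapsto U_t$ a unitary representation of $G$ on a Hilbert space. Let $f_j(t)=\langle U_tx,y_j\rangle$, $j=0,1$, be real valued. Suppose that $z:G\to\{0,1\}$ satisfies*

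$$
f_{z(t)}(t)\ge1\quad\text{and}\quad f_{1-z(t)}(t)=0\qquad\text{for all }t\in G. \tag{A.1}
$$

*Consider the sets $\{g>1/2\}$, where $g$ is a finite real linear combination of translates of $f_1$ that takes no value in $(1/4,3/4)$. Call a subset of $G$ simple if it belongs to the Boolean algebra that these sets generate. Then $\{z=1\}$ is a finite Boolean combination of cosets of simple subgroups.*

*Proof.* We may assume that $y_1\ne0$, since otherwise $z\equiv0$. Let $\mathcal S$ be the closure of $\{U_t\}$ in the weak operator topology. It is a compact set of contractions. In this topology the adjoint is continuous and multiplication is separately continuous. Hence $\mathcal S$ is a commutative semigroup closed under adjoints.

For $s\in\mathcal S$ put $f_j(s)=\langle sx,y_j\rangle$. By continuity, $(f_1(s),f_0(s))$ lies in $[1,\infty)\times\{0\}$ or in $\{0\}\times[1,\infty)$. Set $z(s)=1$ in the first case and $z(s)=0$ in the second. Then $z$ is continuous on $\mathcal S$, and for $s,s'\in\mathcal S$,

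$$
\|sx-s'x\|<1/\|y_1\|\quad\Longrightarrow\quad z(U_rs)=z(U_rs')\ \text{ for all }r\in G. \tag{A.2}
$$

*Step 1: for $s\in\mathcal S$, the orthogonal projection $e$ onto $\ker(I-s^*s)$ belongs to $\mathcal S$, and $z(U_rs)=z(U_rse)$ for all $r$.*

Put $Q=s^*s\in\mathcal S$. Since $0\le Q\le I$, the powers $Q^k$ converge strongly to $e$. Thus $e\in\mathcal S$.

Fix $r$ and let $j=1-z(U_rse)$. By continuity of $z$, there is $k_0\ge1$ such that $f_j(U_rsQ^k)=0$ for all $k\ge k_0$. The operator $I-(I-Q^{k_0})^n$ is a linear combination of such powers. As $n\to\infty$ it converges strongly to the projection $\Pi$ onto $(\ker Q)^\perp=(\ker s)^\perp$. Since $s\Pi=s$, we obtain $f_j(U_rs)=0$. Hence $z(U_rs)=1-j=z(U_rse)$.

For the remaining steps, given an ultrafilter $p$ on $G$, define

$$
s_p=\lim_{t\to p}U_t,\qquad z_p(r)=z(U_rs_p)=\lim_{t\to p}z(r+t),\qquad H_p=\{h:z_p(\cdot+h)=z_p\}.
$$

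The set $H_p$ is a subgroup of $G$.

*Step 2: $p$ contains a coset of $H_p$.*

Let $e$ be the projection that Step 1 associates with $s_p$. Along $p$, the vectors $U_tex$ converge weakly to $s_pex$. Also $\|U_tex\|=\|ex\|=\|s_pex\|$, so the convergence is in norm. By (A.2) and Step 1, there is $E\in p$ such that

$$
z(U_{r+t}e)=z(U_rs_pe)=z_p(r)\qquad\text{for all }t\in E,\ r\in G.
$$

For $t,t'\in E$ this gives $z_p(r+t'-t)=z(U_{r+t'}e)=z_p(r)$. So $E$ lies in a single coset of $H_p$.

*Step 3: $H_p$ is simple.*

By Mazur's theorem, some finite convex combination $\sum_kc_kU_{t_k}x$ is within $1/(4\|y_1\|)$ of $s_px$. The function $g(r)=\sum_kc_kf_1(r+t_k)$ is then uniformly within $1/4$ of $f_1(U_rs_p)$. Hence $\{z_p=1\}=\{g>1/2\}$ is simple. Each set $E_r=\{h:z_p(r+h)=z_p(r)\}$ is a translate of this set or of its complement, and so is simple too.

We have $H_p=\bigcap_rE_r$, and we claim that finitely many $r$ suffice. Otherwise the sets $E_r\setminus H_p$ have the finite intersection property and belong to some ultrafilter $p'$. Then $\lim_{h\to p'}z_p(\cdot+h)=z_p$.

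Condition (A.1) holds with $x$ and $z$ replaced by $s_px$ and $z_p$. Step 2, applied to these and to $p'$, shows that $p'$ contains a coset $t_0+H_p$. The limit above therefore also equals $z_p(\cdot+t_0)$, so $t_0\in H_p$. Thus $H_p\in p'$, which contradicts $E_r\setminus H_p\in p'$.

*Step 4: if $p$ and $p'$ contain the same cosets of simple subgroups, then $z_p(0)=z_{p'}(0)$.*

By Steps 2 and 3, they share a coset of $H_p$ and a coset of $H_{p'}$. Using the first coset, commutativity and separate continuity,

$$
z(s_ps_p^*s_{p'})=\lim_{t\to p}\lim_{t'\to p'}z(U_{t'-t}s_p)=z_p(0).
$$

Using the second coset,

$$
z(s_ps_p^*s_{p'})=\lim_{t\to p}\lim_{t'\to p}z(U_{t'-t}s_{p'})=z_{p'}(0).
$$

*Step 5: conclusion.*

Let $P=\{z=1\}$, and note that $P\in p$ exactly when $z_p(0)=1$. Fix $p$ containing $P$. For each $p'$ not containing $P$, Step 4 gives a coset of a simple subgroup, or the complement of one, that belongs to $p$ but not to $p'$. The set of such $p'$ is compact in the Stone topology. So a finite intersection of these sets, say $B_p$, belongs to $p$ and is contained in $P$. By compactness again, finitely many of the sets $B_p$ cover $P$. $\square$

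### A.2 Proof of Theorem 3.1

Suppose that the claim fails for some $\delta$. For each $L\ge1$ there are then an integer $m_L$ and a calendar $z_L$ on $W_L=\{-Lm_L,\dots,Lm_L\}$, with complexity above $L$ on $\{-m_L,\dots,m_L\}$, for which the required weights do not exist. Each $z_L$ takes both values, since a constant calendar has complexity at most one. Extend $z_L$ by zero to $\mathbb Z$.

*Step 1: duality.* Let $B=\{w\in\mathbb R^{W_L}:\|w\|_*\le\delta,\ \|w\|_1\le L\}$. For $j=0,1$, let $K_j$ consist of those $w$ that are nonnegative and sum to one on $\{z_L=j\}\cap W_L$. The admissible weights form $K_1\cup(-K_0)$. Since $B$ is symmetric, it is disjoint from both $K_0$ and $K_1$.

By separation, there is $g_j$ with $\langle g_j,w\rangle\le1$ on $B$ and $\langle g_j,w\rangle\ge1$ on $K_j$. The coordinates of $w\in K_j$ outside $\{z_L=j\}$ are free, so $g_j=0$ there. Taking unit vectors shows that $g_j\ge1$ on $\{z_L=j\}$.

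By Lemma A.1, the polar of $B$ is the convex hull of $\{\|g\|_A\le1/\delta\}\cup\{\|g\|_\infty\le1/L\}$. Hence $g_j$ is within $1/L$ of a cosine sum $f_{j,L}$, defined on all of $\mathbb Z$, whose amplitudes sum to at most $1/\delta$. For $t\in W_L$,

$$
f_{j,L}(t)\ge1-1/L\ \text{ if }z_L(t)=j,\qquad|f_{j,L}(t)|\le1/L\ \text{ otherwise}. \tag{A.3}
$$

Write $f_{j,L}(t)=\sum_kc_{j,k}e^{i\lambda_kt}$ with a common list of frequencies and $\sum_k|c_{j,k}|\le1/\delta$. Put $U_{L,t}=\mathrm{diag}(e^{i\lambda_kt})$. Let $x_L$ have coordinates $x_{L,k}=(|c_{0,k}|+|c_{1,k}|)^{1/2}$, and let $y_{j,L}$ have coordinates $\overline{c_{j,k}}/x_{L,k}$, with $0/0=0$. Then $f_{j,L}(t)=\langle U_{L,t}x_L,y_{j,L}\rangle$, and the three vectors have norm at most $\sqrt{2/\delta}$.

*Step 2: passage to a limit group.* Fix a nonprincipal ultrafilter $\mathcal U$ on the positive integers. "For most $L$" means for all $L$ in some member of $\mathcal U$. Let $G$ be the additive group of integer sequences $t=(t_L)$ with $\sup_L|t_L|/m_L<\infty$. Define

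$$
z(t)=\lim_{\mathcal U}z_L(t_L),\qquad f_j(t)=\lim_{\mathcal U}f_{j,L}(t_L).
$$

Every $t\in G$ has $t_L\in W_L$ for all large $L$. Hence (A.3) implies (A.1).

Give bounded sequences of vectors the inner product $\lim_{\mathcal U}\langle\cdot,\cdot\rangle$, factor out the null vectors, and complete. On this Hilbert space, $U_t=(U_{L,t_L})_L$ is a unitary representation of $G$. Moreover $f_j(t)=\langle U_tx,y_j\rangle$ for $x=(x_L)$ and $y_j=(y_{j,L})$. So Lemma A.3 applies.

Call a subset of $G$ *internal* if it equals $\{t\in G:t_L\in E_L\text{ for most }L\}$ for some sets $E_L\subseteq\mathbb Z$. Internal sets form a Boolean algebra. Membership in them is unaffected by changing a sequence outside a member of $\mathcal U$, and we make such changes freely.

Every simple set is internal. Indeed, each function $g$ in Lemma A.3 has the form $g(t)=\lim_{\mathcal U}g_L(t_L)$ and avoids $(1/4,3/4)$. Hence $g(t)>1/2$ exactly when $g_L(t_L)>1/2$ for most $L$.

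A finite intersection of cosets of internal subgroups is empty or is again such a coset. Expanding the Boolean combination given by Lemma A.3 therefore yields

$$
z=\sum_{k=1}^N\pm\mathbf 1_{a_k+H_k}\quad\text{on }G, \tag{A.4}
$$

for some finite $N$, elements $a_k\in G$ and internal subgroups $H_k$.

*Step 3: every internal subgroup $H$ equals $\{t\in G:q_L\text{ divides }t_L\text{ for most }L\}$ for some integers $q_L\ge1$.* Let the sets $E_L$ define $H$. Since $0\in H$, we have $0\in E_L$ for most $L$. Let $q_L$ be the least positive element of $E_L\cup\{Lm_L\}$.

Suppose first that $\lim_{\mathcal U}q_L/m_L=\infty$. Every $t\in G$ then has $|t_L|<q_L$ for most $L$. Since $H=-H$, membership in $H$ and divisibility by $q_L$ both mean that $t_L=0$ for most $L$.

Otherwise we may regard $q=(q_L)$ as an element of $H$. Let $t\in G$ be such that $q_L$ divides $t_L$ for most $L$, and suppose that $t\notin H$. Replacing $t$ by $-t$ if necessary, assume that $t_L>0$ for most $L$. Let $t'_L\le t_L$ be the least positive multiple of $q_L$ outside $E_L$. Then $t'\in G\setminus H$ while $t'-q\in H$, which is impossible. So $H$ contains every such $t$.

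Conversely, let $t\in H$. By what was just shown, the sequence of remainders of $t_L$ modulo $q_L$ lies in $H$. By the minimality of $q_L$, the remainder is zero for most $L$.

*Step 4: contradiction.* Let $q_{k,L}$ be the moduli that Step 3 assigns to $H_k$. For most $L$,

$$
z_L(t)=\sum_{k=1}^N\pm\mathbf 1\{t\equiv a_{k,L} \pmod{q_{k,L}}\}\qquad\text{for all }|t|\le m_L.
$$

Otherwise we could choose a violating date $t_L$ for most $L$, and these dates would form an element of $G$ that violates (A.4). Hence $z_L$ has complexity at most $N$ on $\{-m_L,\dots,m_L\}$ for infinitely many $L$. This contradicts the choice of $z_L$. $\square$

### A.3 Proof of Proposition 4.1

The bound $\mathbb E|S-\overline\Delta(w)|\le r$ follows from (2.2) and (2.3). Write $\overline\Delta(w)=\sum_t\pi_t\Delta_t$, where $\pi$ is a nonrandom probability vector. A misclassification requires at least one of the events

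$$
\{|S-\overline\Delta(w)|>c/2\},\qquad A^c\cap\{\overline\Delta(w)>c/2\},\qquad A\cap\{\overline\Delta(w)\le3c/2\}.
$$

By Markov's inequality, the first two have probabilities at most $2r/c$ and $2d/c$. On the third, nonnegativity of the $\Delta_t$ gives $\sum_t\pi_t\mathbf 1\{\Delta_t\le3c\}\mathbf 1_A\ge1/2$. Its probability is therefore at most $2\max_t\mathbb P(\Delta_t\le3c,\ A)$. This proves (i).

In (ii), $h(D_t)$ agrees on $W$ with a stationary process whose second moment is at most one. Apply (2.1) and Markov's inequality to the squared statistic. $\square$

### A.4 Proof of Theorem 2.1

Fix $\delta>0$ and take $L$ from Theorem 3.1. For large $T$ we have $\kappa(W_T(m_T))>L$, $Lm_T\le n_T$ and $L\le R_T$. Also, all dates within $n_T$ of $t_T$ lie in the sample. Complexity and both norms are invariant under translation, so Theorem 3.1 gives $\rho_T\le\delta$. Hence $\rho_T\to0$.

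Now apply Proposition 4.1(i) with $r\le\sigma\rho_T+R_Tb_T$. This gives part (i). With $A=A_T$ and $c=c_T$ it gives part (ii): the first term of the bound vanishes by the choice of $c_T$, and the second by Assumption 2.3(ii).

For part (iii), write $\overline\Delta(w_T)=\sum_t\pi_t\Delta_t$. Its mean converges to $\tau$. Since $\|\pi\|_1=1$ and $\|\pi\|_2\le\|w_T\|_2\le\rho_T$, for every $h$ we have

$$
\mathrm{Var}\big(\overline\Delta(w_T)\big)\le(2h+1)\rho_T^2\max_k\gamma_k+\sup_{k>h}\gamma_k.
$$

Let $T\to\infty$ and then $h\to\infty$, and use part (i). $\square$

### A.5 Proofs of Theorem 2.2 and Corollary 2.1

There are $\varepsilon>0$ and $L$ such that $\kappa(W_T(2\varepsilon T))\le L$ for infinitely many $T$. Put

$$
\tau(v)=c\max\{1-|v-u|/\varepsilon,\,0\}.
$$

Take such a $T$ with $\varepsilon T\ge1$, and compute amplitudes on $\{1,\dots,T\}$.

The triangle function is the characteristic function of a symmetric probability law. Hence $\tau(t/T)=c\int\cos(\lambda(t-uT))\,d\nu_T(\lambda)$ for a probability measure $\nu_T$. By Lemma A.1 this sequence has amplitude at most $c$. It vanishes outside $W_T(2\varepsilon T)$, and on that window $z$ agrees with a signed sum of at most $L$ indicators of residue classes. By Lemma A.1 again, $g_t=z_t\tau(t/T)$ has amplitude $a\le cL$.

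If $a=0$, let $X_t$ be Gaussian white noise; the two models then generate the same data. Use white noise also for all other values of $T$.

If $a>0$, take $X_t$ from Lemma A.2. The data are $M\zeta$ under $\mathcal M_0$ and $M(\zeta+v)$ under $\mathcal M_1$, with $\|v\|_2\le cL$. Every test thus induces a test between $\mathscr N(0,I)$ and $\mathscr N(v,I)$. By the Neyman–Pearson lemma, its error probabilities sum to at least $2\Phi(-\|v\|_2/2)\ge2\Phi(-cL/2)$.

Assumption 2.1 is immediate. Assumption 2.2 holds because the potential treatments are of the first kind listed after it. Assumption 2.3 holds because $\Delta_t\equiv0$ in $\mathcal M_0$, while in $\mathcal M_1$ we have $\Delta_t\to c$ uniformly on windows of radius $o(T)$. This proves Theorem 2.2.

For the remark on ARMA processes, add independent standard Gaussian white noise to $X_t$. This cannot make testing easier, and it makes the covariance matrix nonsingular. Then multiply the lag-$h$ autocovariance of $X_t$ by $\varrho^{|h|}$, with $0<\varrho<1$. The sum has a rational spectral density. For fixed $T$, both sample laws converge in total variation as $\varrho\uparrow1$, so it suffices to take $\varrho=\varrho_T$ close enough to one.

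Theorem 2.2 gives the necessity in Corollary 2.1. For sufficiency, take two models as in the definition and use the larger of their two values of $b_T$, and likewise of $d_T$. Choose $R_T$ and $c_T$ accordingly. By Theorem 2.1(ii), the test $\mathbf 1\{S_T>c_T\}$ has vanishing error probability in both models. $\square$

### A.6 Proof of Theorem 4.1

Let $a=\|z\|_A$. By Lemma A.1 there is $w$ with $\sum_tw_tz_t=1$ and $\|w\|_*=1/a$. The estimator $\sum_tw_tD_t$ has error $\sum_tw_tX_t$. By (2.1), its risk is at most $\sigma^2/a^2$.

For the lower bound, apply Lemma A.2 to $g=z$ and use the baseline $\sigma X_t$. The data are a fixed function of a vector with law $\mathscr N(\tau v/\sigma,I)$, whose Fisher information for $\tau$ is $a^2/\sigma^2$. Give $\tau$ the prior density $(2/B)\sin^2(\pi\tau/B)$ on $[0,B]$, which has Fisher information $4\pi^2/B^2$.

The van Trees inequality [Gill and Levit (1995)] bounds the Bayes risk of every estimator from below by the reciprocal of the sum of these two informations, that is, by

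$$
\big(a^2/\sigma^2+4\pi^2/B^2\big)^{-1}.
$$

Let $B\to\infty$. $\square$
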